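# The false discovery rate of the thresholding rule when the Gaussian scale mixture is fitted to the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse Gaussian sequence model, the thresholding rule declares a signal when the posterior mean of the shrinkage parameter exceeds $\alpha$, usually $1/2$. We ask what false discovery rate this threshold delivers when the prior is chosen by maximum likelihood among all Gaussian scale mixtures. We take the worst case over vectors with at most $n^\gamma$ signals of arbitrary size, disregarding lists of fewer than $\log^2 n$ discoveries. For $\gamma<1/4$ we compute its exact limit, which for $\alpha=1/2$ is $1/9$ as soon as $\gamma\ge1/16$. Beyond a critical exponent the rule can make polynomially many discoveries, almost all of them false. This exponent is $1/4$ for $\alpha\le1/2$ and $\alpha$ for $\alpha>1/2$, so it jumps exactly at the customary threshold. Procedures based on the fitted local false discovery rate fail for $\gamma>1/4$ at every nominal level.

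## 1 Introduction

Continuous shrinkage priors produce no exact zeros, so testing with them requires a decision rule. Carvalho et al. (2010) suggested treating the posterior shrinkage weight as an inclusion probability and comparing it with $1/2$. The Bayes risk of this rule was analysed by Datta and Ghosh (2013) and Ghosh and Chakrabarti (2017). Salomond (2017) allowed any threshold $\alpha$ and a general class of Gaussian scale mixtures, and bounded the false discovery and nondiscovery rates for large signals. That paper leaves aside marginal maximum likelihood because of the generality of its class.

Later work has sharpened the theory for priors of fixed shape. Paul et al. (2025) showed that, with horseshoe-type priors, the rule attains the sharp minimax risk of Abraham et al. (2024). Banerjee et al. (2026) obtained sharp results for new rules based on the horseshoe with a fitted global scale. These optimality results assume a minimal signal strength. Without that assumption, Castillo and Roquain (2020) proved false discovery control, for all $\gamma<1$, for spike and slab priors with a fixed heavy-tailed slab and a fitted weight.

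Here the data choose the whole mixing distribution. This is the estimator of Kiefer and Wolfowitz (1956) for the class of scale mixtures. It is also the normal version of the adaptive shrinkage method of Stephens (2017), without grid or penalty. Related procedures are sensitive to misspecification in simulations (Seo and Lim, 2026). We know of no earlier determination of the worst-case false discovery rate for this estimator.

We observe
$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n,$$
with independent standard normal $Z_i$. The vector $\theta$ is deterministic, with support $S_0$. We write $\theta\in\ell_0(p)$ if $|S_0|\le p$, and take $p=n^\gamma$ with $0<\gamma<1$. Under the prior, $\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2)$, and the shrinkage parameters $\kappa_i=\sigma_i^2/(1+\sigma_i^2)$ are drawn independently from a distribution $\pi$ on $[0,1)$. For fixed $\alpha\in(0,1)$, the tests of $\theta_i=0$ are
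$$\xi_i=\mathbf 1\{\mathbb E_{\hat\pi}(\kappa_i\mid X_i)>\alpha\},\tag{1}$$
where $\hat\pi$ maximizes the marginal likelihood over all $\pi$.

Let $N=\sum_i\xi_i$ and $FDP=\sum_{i\notin S_0}\xi_i/(N\vee1)$. Our risk is
$$FDR_n^*(\theta)=\mathbb E_\theta\big[FDP\cdot\mathbf 1\{N\ge\log^2n\}\big].$$
This is the false discovery rate of the rule that reports nothing when it finds fewer than $\log^2n$ signals. Castillo and Roquain (2020) use a safeguard of the same kind for their $q$-value procedure. Our lower bounds hold a fortiori for the ordinary false discovery rate.

The behaviour of $\sup_{\theta\in\ell_0(n^\gamma)}FDR^*_n(\theta)$ is as follows.

| Threshold | Exact limit found | Bounded away from 1 | Tends to 1 |
|---|---|---|---|
| $\alpha\le1/2$ | $\gamma<1/4$ | $\gamma<1/4$ | $\gamma>1/4$ |
| $\alpha>1/2$ | $\gamma<1/4$ | $\gamma<\alpha$ | $\gamma>\alpha$ |

Section 2 describes the fitted prior. Sections 3 and 4 state the results, which are proved in Section 5 and the appendices.

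**Notations.** We put $L=\log n$ and $Y_i=X_i^2/2$, and write $\mathbb P_n$ for the empirical distribution of the $Y_i$. A null $Y_i$ has density $g(y)=e^{-y}y^{-1/2}/\Gamma(1/2)$ and tail $G(y)=\int_y^\infty g$. Integrals in $y$ without limits are over $(0,\infty)$. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants independent of $n$.

## 2 The fitted prior

The marginal density of $Y_i$ under $\pi$ is $r_\pi g$, where
$$r_\pi(y)=\int\sqrt{1-\kappa}\,e^{\kappa y}\,\pi(d\kappa).$$
The integrand is continuous in $\kappa\in[0,1]$ and vanishes at $\kappa=1$. Hence $\mathbb P_n\log r_\pi$ has a maximizer, which puts no mass at 1. We let $\hat\pi$ be any measurable choice of maximizer, and write
$$r=r_{\hat\pi},\qquad m=r'/r.$$
Then $m(Y_i)=\mathbb E_{\hat\pi}(\kappa_i\mid X_i)$. Since $m$ is nondecreasing, rule (1) rejects exactly when $Y_i>T$, where $T=\inf\{y:m(y)>\alpha\}$.

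We use $\hat\pi$ only through the classical gradient conditions (Lindsay, 1983):
$$D(\kappa):=\int\frac{e^{\kappa y}}{r(y)}\,d\mathbb P_n(y)-\int e^{\kappa y}g\le0\ \text{ on }[0,1),\quad\text{with equality on the support of }\hat\pi.\tag{2}$$
Indeed, $\sqrt{1-\kappa}\,D(\kappa)$ is the derivative of the criterion in the direction of $\delta_\kappa$, and it integrates to zero against $\hat\pi$.

## 3 Small $p$

**Theorem 3.1.** *Let $\gamma<1/4$, $\alpha\in(0,1)$ and $\lambda_*=\min\{\sqrt\gamma,(1-\alpha)/2\}$. Then rule (1) satisfies*
$$\lim_{n\to\infty}\ \sup_{\theta\in\ell_0(n^\gamma)}FDR^*_n(\theta)=\frac{\lambda_*(1-\alpha-\lambda_*)}{\alpha+\lambda_*(1-\alpha-\lambda_*)}\le\Big(\frac{1-\alpha}{1+\alpha}\Big)^2,$$
*with equality when $\sqrt\gamma\ge(1-\alpha)/2$.*

In this range the threshold is therefore a level: $\alpha=1/2$ corresponds to $1/9$, and $\alpha=(1-\sqrt q)/(1+\sqrt q)$ corresponds to $q$. The reason is that, near a large value $y=t$, means equal to $\kappa\sqrt{2t}$ contribute a multiple of $e^{\kappa y}$ to the likelihood ratio, just as a scale component does. So the model is locally correct although it is globally wrong. The difficulty is to show that the fit near $t$ is governed by the few observations there, and not by the bulk of the sample.

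## 4 Large $p$

With more signals the bulk can take over. We say that a procedure *collapses* along a sequence of vectors $\theta$ if $FDP\to1$ in probability and $\mathbb P_\theta(N\ge n^c)\to1$ for some $c>0$. Put
$$\gamma^*(\alpha)=\begin{cases}1/4,&\alpha\le1/2,\\ \alpha,&\alpha>1/2.\end{cases}$$

**Theorem 4.1.** *If $\gamma>\gamma^*(\alpha)$, rule (1) collapses along some sequence $\theta\in\ell_0(n^\gamma)$.*

**Theorem 4.2.** *If $\gamma<\gamma^*(\alpha)$, then $\limsup_n\sup_{\theta\in\ell_0(n^\gamma)}FDR_n^*(\theta)<1$.*

For $\alpha\le1/2$, the vectors in Theorem 4.1 have slightly more than $n^{1/4}$ signals, of size close to $\frac12\sqrt{2\log n}$. This is the point where the detection boundary of Ingster (1997) and Donoho and Jin (2004) changes form. For $\alpha>1/2$, we add many very small signals to a group of intermediate ones. The small signals prevent $\hat\pi$ from using moderate variances. The intermediate signals must then be fitted by a large variance, which overshoots in the tail.

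The collapse is not peculiar to the shrinkage weight. The fitted local false discovery rate of coordinate $i$ is $\hat\pi(\{0\})/r(Y_i)$, and $\ell_i=1/r(Y_i)$ is its conservative version.

**Theorem 4.3.** *Fix $q\in(0,1)$.*

*(i) If $\gamma<1/4$, the rule $\mathbf 1\{\ell_i<q\}$ satisfies $\limsup_n\sup_{\theta\in\ell_0(n^\gamma)}FDR_n^*(\theta)\le q\sqrt\gamma/(1-q+q\sqrt\gamma)<q$.*

*(ii) If $\gamma>1/4$, there is a sequence $\theta\in\ell_0(n^\gamma)$ along which this rule collapses. So does every rule that rejects the largest $|X_i|$ and includes all $i$ with $\ell_i<q$.*

Part (ii) covers the usual procedure that reports the longest list whose average fitted local false discovery rate is at most $q$. Thus the uniform control known for a fitted weight does not extend to a fitted shape.

## 5 Proofs

### 5.1 Preliminaries

We use the following elementary facts. First, $G(y)\asymp e^{-y}(1+y)^{-1/2}$ and $G(y)\le g(y)\wedge e^{-y}$. Second, $g(t+z)/G(t)\to e^{-z}$ as $t\to\infty$. Third, for $v>0$ and for $\kappa$ bounded away from 1,
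$$\int_0^te^{(1+v)y}g\le\frac{2e^{vt}}{v\sqrt t},\qquad\int_t^\infty e^{\kappa y}g\asymp e^{\kappa t}G(t).\tag{3}$$

Let $\varepsilon=|S_0|/n$ and
$$s_i(y)=\tfrac1ne^{-\theta_i^2/2}\cosh(\theta_i\sqrt{2y}),\qquad s=\sum_{i\in S_0}s_i,\qquad S(y)=\int_y^\infty sg.$$
The average density of the $Y_i$ is $(1-\varepsilon+s)g$, with tail $F=(1-\varepsilon)G+S$. Since $s$ is nondecreasing, so is $S/G$, and $s\le S/G$. Concavity of the square root gives
$$s_i(t+z)\le2e^{b_iz}s_i(t)\quad(z\ge-t),\qquad b_i=|\theta_i|/\sqrt{2t}.\tag{4}$$

Let $F_n(y)=\mathbb P_n(y,\infty)$ and $\Delta=F_n-F$. Apply Bernstein's inequality at the points where $nF$ is an integer, and use monotonicity in between. This gives an event $\Omega_n$, of probability $1-O(1/n)$ uniformly in $\theta$, on which
$$|\Delta(y)|\lesssim\sqrt{F(y)L/n}+L/n\quad\text{for all }y,$$
and on which the same bound holds for the contribution of the null coordinates to $\Delta$. On $\Omega_n$, any rejection set $\{i:Y_i>T\}$ of size $N\ge L^2$ therefore satisfies
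$$nF(T)\sim N,\qquad FDP=\frac1{1+S(T)/G(T)}+o(1).\tag{5}$$

From now on we consider an arbitrary sequence of vectors in $\ell_0(n^\gamma)$ and of samples in $\Omega_n$. The arguments are deterministic, so their conclusions are uniform, and we may freely pass to subsequences.

Call a sequence $t=t_n$, possibly depending on the sample, *admissible* if
$$t\gtrsim L,\qquad nG(t)\gtrsim L^2,\qquad S(t)\lesssim G(t).$$
In that case $t\le L$ and, uniformly in $y$,
$$|\Delta(y)|\lesssim\sqrt{G(y\wedge t)L/n}=o(G(y\wedge t)).\tag{6}$$
Consequently $E_t(\kappa):=e^{\kappa t}|\Delta(t)|+\int_0^te^{\kappa y}|\Delta|$ satisfies
$$E_t(1/2)\lesssim L^{3/2}n^{-1/2},\qquad E_t(\kappa)=o(e^{\kappa t}G(t))\ \text{ locally uniformly in }\kappa>1/2.\tag{7}$$

The next three lemmas are proved in Appendix A. Put $\chi^2=\int(r-1)^2g/r$.

**Lemma 5.1.** *We have $r(0)\to1$ and $\chi^2\lesssim n^{\gamma-1}+\sqrt{L/n}$. With an absolute constant $C$,*
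$$\sup_ym(y)^2G(y)+\int m^2G\le C\chi^2,\qquad\sup_y\frac{(r(y)-1)_+^2}{r(y)}G(y)\le\chi^2.\tag{8}$$
*For admissible $t$,*
$$\chi^2\le4\int_0^tSm+O(G(t)).\tag{9}$$

In particular $r\ge1/2$ for large $n$. Moreover, any point at which $m$ or $r-1$ exceeds a positive constant is $\gtrsim L$. By (5), the threshold $T$ of rule (1) is thus admissible, with $m(T)=\alpha$, whenever $N\ge L^2$ and $FDP$ stays away from zero.

**Lemma 5.2.** *For $t>0$ and $0\le\kappa\le\bar\kappa<1$, with a constant depending only on $\bar\kappa$,*
$$\frac1{r(t)}\int_0^te^{\kappa y}\{s+(1-r)_+\}g\lesssim\int_0^te^{\kappa y}(r-1)_+g+e^{\kappa t}G(t)+\varepsilon+E_t(\kappa).$$

**Lemma 5.3.** *If $t$ is admissible and $r(t)\lesssim1$, then for every fixed $\kappa\in(\gamma\vee\frac12,1)$,*
$$\int_0^te^{\kappa(y-t)}(s+|r-1|+\varepsilon)\,g\lesssim G(t).$$

Our examples are built from *blocks*. Given $t\asymp L$, $b\in(0,1)$ and $\delta\ge0$, a block consists of $n\varepsilon_b$ means equal to $b\sqrt{2t}$, where $\varepsilon_b\asymp e^{-(2b-b^2+\delta)t}$. By (4) and dominated convergence, its contributions to $s$ and $S$ satisfy, locally uniformly in $z$,
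$$s_b(t)\asymp e^{-\delta t},\qquad s_b(t+z)\sim e^{bz}s_b(t),\qquad\frac{S_b(t+z)}{G(t+z)}\sim\frac{e^{bz}s_b(t)}{1-b}.\tag{10}$$
A Gaussian integral gives
$$J(\kappa):=\int e^{\kappa y}s_bg=\frac{\varepsilon_b\,e^{b^2t\kappa/(1-\kappa)}}{\sqrt{1-\kappa}}\asymp e^{-(1-\kappa)t}\exp\Big\{t\Big(\frac{(1-\kappa-b)^2}{1-\kappa}-\delta\Big)\Big\}.\tag{11}$$
The normalized integrand is the density of $W^2/2$, where $W\sim\mathcal N\big(\frac{b\sqrt{2t}}{1-\kappa},\frac1{1-\kappa}\big)$. So, up to a polynomially small fraction, $J(\kappa)$ comes from values of $y/t$ in any fixed neighbourhood of $b^2/(1-\kappa)^2$.

### 5.2 Proof of Theorem 3.1

#### 5.2.1 Local consistency

**Lemma 5.4.** *Let $\gamma<1/4$ and let $t$ be admissible. Every subsequence has a further subsequence, and a finite measure $\rho$ on $[1-\sqrt\gamma,1)$, with the following properties. Writing $U_0(z)=\int e^{\kappa z}\rho(d\kappa)$, we have locally uniformly in $z$*
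$$s(t+z)\to U_0(z),\qquad r(t+z)\to1+U_0(z),\qquad m(t+z)\to\frac{U_0'(z)}{1+U_0(z)}.$$
*Moreover $\liminf S(t)/G(t)\ge\int(1-\kappa)^{-1}\rho(d\kappa)$.*

*Proof. Step 1: the signals.* Fix $\kappa_0\in(1/2,1-\sqrt\gamma)$. If $b_i\le\kappa_0$, then
$$|\theta_i|\sqrt{2y}-\theta_i^2/2\le\kappa_0y+(\kappa_0^{-1}-1)\theta_i^2/2\le\kappa_0(y-t)+(2\kappa_0-\kappa_0^2)t.$$
These coordinates therefore contribute at most $n^{\gamma-(1-\kappa_0)^2}e^{\kappa_0(y-t)}=o(e^{\kappa_0(y-t)})$ to $s(y)$. Applying (4) to the others gives $s(y)\lesssim e^{\kappa_0(y-t)}$ on $[0,t]$. By (3),
$$S(y)\lesssim e^{\kappa_0(y-t)}G(y),\qquad0\le y\le t.\tag{12}$$

Let $\rho_n=\sum_{b_i>\kappa_0}s_i(t)\delta_{b_i}$ and $z_n=\sqrt{2t(2t+2z)}-2t$, so that $z_n\to z$. Then
$$s(t+z)=(1+o(1))\int e^{\kappa z_n}\rho_n(d\kappa)+o(1).$$
For fixed $z\ge0$ we have $s(t+z)\le S(t)/G(t+z)=O(1)$, so all exponential moments of $\rho_n$ are bounded. Along a subsequence, $\rho_n\to\rho$ weakly and $s(t+\cdot)\to U_0$ locally uniformly. Fatou's lemma gives $\liminf S(t)/G(t)\ge\int_0^\infty U_0e^{-z}dz$. Hence $\rho$ is carried by $\{\kappa<1\}$ and the last assertion holds. Since $\kappa_0$ can be taken arbitrarily close to $1-\sqrt\gamma$, $\rho$ is carried by $[1-\sqrt\gamma,1)$.

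*Step 2: the fit.* By (12) and (3), $\int_0^tS^2/G\lesssim G(t)$. Then (8), (9) and the Cauchy–Schwarz inequality give $\chi^2\lesssim G(t)$, and hence $r(t)\lesssim1$.

The measures $\sqrt{1-\kappa}\,e^{\kappa t}\hat\pi(d\kappa)$ thus converge on $[0,1]$ along a subsequence. Since $r\ge r(0)\to1$, the limit has the form $\delta_0+\nu$ with $\nu\ge0$. So $r(t+z)\to1+U(z)$, together with its derivative, where $U(z)=\int e^{\kappa z}\nu(d\kappa)$. Define
$$\langle f,h\rangle=\int_{\mathbb R}\frac{f(z)h(z)e^{-z}}{1+U(z)}\,dz.$$
By Fatou's lemma, $\langle U,U\rangle\le\liminf\chi^2/G(t)<\infty$. Integrability at $-\infty$ forces $\nu[0,1/2]=0$, and integrability at $+\infty$ forces $\nu\{1\}=0$.

*Step 3: the gradient conditions.* Let $Q_n$ be the measure with density $(1-\varepsilon+s)g$ on $[0,t]$ that equals $\mathbb P_n$ on $(t,\infty)$. Let $\omega_n$ be the signed measure $(r^{-1}dQ_n-g\,dy)/G(t)$, written in the variable $z=y-t$. By (7),
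$$\int e^{\kappa z}d\omega_n=\frac{e^{-\kappa t}D(\kappa)}{G(t)}+o(1)\tag{13}$$
locally uniformly in $\kappa\in(1/2,1)$.

For each such $\kappa$, $\int e^{\kappa z}d|\omega_n|$ is bounded. On $z\le0$ this is Lemma 5.3. On $z>0$ the negative part is controlled by (3), and the positive part is then controlled by (13) and $D\le0$. By (6), $\omega_n$ converges vaguely to $(U_0-U)e^{-z}dz/(1+U)$. The moment bounds hold on an open interval of $\kappa$, so they give uniform integrability. Thus (13) converges locally uniformly to $\langle e^{\kappa z},U_0-U\rangle$.

Every support point of $\nu$ is a limit of support points of $\hat\pi$. Hence (2) yields
$$\langle e^{\kappa z},U_0\rangle\le\langle e^{\kappa z},U\rangle<\infty\quad\text{for }\kappa\in(1/2,1),\quad\text{with equality }\nu\text{-a.e.}$$
Integrating against $\nu$ gives $\langle U,U_0\rangle=\langle U,U\rangle$. Integrating against $\rho$ gives $\langle U_0,U_0\rangle\le\langle U_0,U\rangle$. Therefore $\langle U-U_0,U-U_0\rangle\le0$, and $U=U_0$. ∎

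#### 5.2.2 Upper bound

It suffices to consider sequences with $N\ge L^2$ and $FDP$ converging to a positive limit. Apply Lemma 5.4 with $t=T$. The equation $m(T)=\alpha$ becomes $\int(\kappa-\alpha)\,d\rho=\alpha$. On $[1-\sqrt\gamma,1)$ we have $(\kappa-\alpha)(1-\kappa)\le\lambda_*(1-\alpha-\lambda_*)$, so
$$\liminf\frac{S(T)}{G(T)}\ge\int\frac{\rho(d\kappa)}{1-\kappa}\ge\frac{\alpha}{\lambda_*(1-\alpha-\lambda_*)}.$$
The upper bound follows from (5).

#### 5.2.3 Lower bound

Fix $\lambda\in(0,\lambda_*)$ and let $t=(1-\zeta)L$. Take a single block with $b=1-\lambda$ and $\delta=0$, its size chosen so that $s(t)\to\alpha/(b-\alpha)$. This size is of order $n^{\zeta+(1-\zeta)\lambda^2}$, which is below $n^\gamma$ for small $\zeta>0$.

By (10), $t$ is admissible and $U_0(z)=\alpha e^{bz}/(b-\alpha)$. The function $U_0'/(1+U_0)$ is strictly increasing and equals $\alpha$ at zero, so Lemma 5.4 gives $T-t\to0$. Then $N\ge L^2$, and (5) and (10) give
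$$FDP\to\frac{\lambda(1-\alpha-\lambda)}{\alpha+\lambda(1-\alpha-\lambda)}.$$
Let $\lambda\uparrow\lambda_*$. ∎

### 5.3 Proof of Theorem 4.1

We construct vectors for which, at $t=(1-\zeta)L$ with a small $\zeta>0$,
$$S(t)=o(G(t))\quad\text{and}\quad m(t)>\alpha.\tag{14}$$
Then $T\le t$ and $N\ge n^{\zeta/2}$. By (5) and the monotonicity of $S/G$, the rule collapses.

#### 5.3.1 The case $\alpha\le1/2$

Take a single block with $b=(1-\zeta)/2$ and $\delta=\zeta^2/4$. Its size is $n^{1/4+O(\zeta)}\le n^\gamma$, and $S(t)=o(G(t))$ by (10). By (11),
$$B:=J(1/2)\asymp e^{-t/2+\delta t},$$
and this integral is concentrated near $y=(1-\zeta)^2t$. Suppose that $m(t)\le1/2$ along a subsequence. In the rest of this subsection the constants in $\lesssim$ do not depend on $\zeta$.

*Step 1: $m(y)e^{-y/2}$ is nearly decreasing.* Put $\psi(y)=r'(y)e^{-y/2}$ and $t'=t-3\log t$. The assumption says that $\int(\kappa-\frac12)e^{\kappa t}\sqrt{1-\kappa}\,d\hat\pi\le0$. Therefore
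$$\psi'(y)\le\int(\kappa-\tfrac12)\big[\kappa e^{-(\kappa-1/2)(t-y)}-\tfrac12\big]e^{(\kappa-1/2)t}\sqrt{1-\kappa}\,\hat\pi(d\kappa).$$
For $y\le t'$, the function $\kappa\mapsto\kappa e^{-(\kappa-1/2)(t-y)}$ is log-concave, equals $1/2$ at $\kappa=1/2$, and is at least $1/2$ at $\kappa=1/t$. So the integrand is nonpositive for $\kappa\ge1/t$. For $\kappa<1/t$ it is at most $e^{-t/2}$. Thus $\psi'\le e^{-t/2}$ on $[0,t']$. As $r$ is nondecreasing,
$$m(y)e^{-y/2}\le m(z)e^{-z/2}+2te^{-t/2},\qquad z\le y\le t'.$$
Combining this with (8) and $\int_0^{t/2}e^zG(z)\,dz\asymp\sqrt t$, we get
$$m(y)\lesssim(\chi t^{-1/4}+te^{-t/2})\,e^{y/2},\qquad t/2\le y\le t'.$$

*Step 2: the fit is close to the null.* On $[0,t/2]$, (8) gives $m(y)\lesssim\chi t^{1/4}e^{y/2}$. We have $\int Se^{y/2}\le2B$. By the concentration noted after (11),
$$\int_0^{t/2}Se^{y/2}\le2\int e^{\min(y,t/2)/2}sg\le Bn^{-c}$$
for some $c>0$. Hence (9), applied at $t'$, reads $\chi^2\lesssim\chi Bt^{-1/4}+o(B^2t^{-1/2})$. That is,
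$$\chi\lesssim Bt^{-1/4}.\tag{15}$$

*Step 3: a gradient condition fails.* Let $\tau=t\wedge\inf\{y:r(y)\ge2\}$. By (8) and (15), $G(\tau)\le G(t)\vee2\chi^2\lesssim B^2t^{-1/2}$. So $e^{-\tau}\lesssim B^2$ and $\tau\ge(1-\zeta^2/2)t-O(1)$. In particular $\tau$ is admissible.

Take $\kappa=\frac12+\frac1{\zeta t}$. Since $(1-\zeta)^2<1-\zeta^2/2$, formula (11) and the convexity of $\kappa/(1-\kappa)$ give
$$\int_0^\tau e^{\kappa y}sg\sim J(\kappa)\ge Be^{4b^2t(\kappa-1/2)}\ge Be^{1/\zeta-2}.$$
On the other hand, by Cauchy–Schwarz, (3) and (15),
$$\int_0^\tau e^{\kappa y}(r-1)_+g\le\sqrt2\,\chi\Big(\int_0^te^{2\kappa y}g\Big)^{1/2}\lesssim B\sqrt\zeta\,e^{1/\zeta}.$$
The terms $e^{\kappa\tau}G(\tau)$, $\varepsilon$ and $E_\tau(\kappa)\le e^{1/\zeta}E_\tau(1/2)$ are all $o(B)$. Lemma 5.2 at $\tau$ now gives $e^{-2}\lesssim\sqrt\zeta$, which is false for small $\zeta$. Hence $m(t)>1/2$ for large $n$, and (14) holds.

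#### 5.3.2 The case $\alpha>1/2$

Fix $\kappa_1\in(\alpha,\gamma)$. Choose $b<1-\gamma$ close to $1-\gamma$, and $\zeta$ small, so that
$$(1-\zeta)\Big(2b-\frac{b^2}{1-\kappa_1}\Big)>1-\gamma.\tag{16}$$
This is possible because the inequality is strict at $b=1-\gamma$, $\zeta=0$. Next fix $\kappa_2\in(\gamma,1-b)$ and $0<\delta<(1-\kappa_2-b)^2/(1-\kappa_2)$.

The vector $\theta$ consists of a block with these parameters, together with $n\varepsilon_a=\lfloor n^\gamma/2\rfloor$ means equal to $a=\sqrt{1-\gamma}/2$. By (11) and (16),
$$\varepsilon_b\le J(\kappa_1)=o(\varepsilon_a),\tag{17}$$
so $\theta\in\ell_0(n^\gamma)$. The small means contribute $O(\varepsilon_ae^{a\sqrt{2t}})=o(1)$ to $S(t)/G(t)$. Hence $S(t)=o(G(t))$.

Since $b<1-\kappa_2$, we have $\int_0^te^{\kappa_2y}s_bg\sim J(\kappa_2)$. By (11) this is of larger order than $e^{\kappa_2t}G(t)$. Lemma 5.3 therefore forces $r(t)\to\infty$. The following lemma, proved in Appendix B, shows which components can be responsible.

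**Lemma 5.5.** *For this vector, with probability tending to one, $\hat\pi$ has no support point in $[a^2,\kappa_1]$.*

The components with $\kappa<a^2$ contribute at most $1+te^{a^2t}r'(0)$ to $r(t)$. This is bounded, because $r'(0)\lesssim\chi\lesssim n^{-2a^2}$ by Lemma 5.1. So $m(t)\ge\kappa_1(1-O(1)/r(t))>\alpha$, and (14) holds. ∎

### 5.4 Proof of Theorem 4.2

For $\alpha\le1/2$ the result follows from Theorem 3.1. Otherwise fix $\gamma\vee\frac12<\kappa_1<\kappa_2<\alpha$. It is enough to rule out a sequence with $N\ge L^2$ and $FDP\to1$.

For such a sequence, $t=T+\alpha^{-1}\log4$ is admissible, with $S(t)=o(G(t))$, $m(t)\ge\alpha$ and $r(t)\ge2$. Let $\tau\le t$ solve $r(\tau)=2$. It is admissible too. The function $\tilde s=s+(1-r)_+$ tends to zero uniformly on $[0,t]$.

Let $w(y)$ be the posterior probability of $\{\kappa>\kappa_2\}$ under $\hat\pi$, given $Y_i=y$. Then $0\le w'\le w$ and $w(t)\ge\alpha-\kappa_2$. Hence $I=\int_\tau^\infty wg$ satisfies
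$$I\ge w(\tau)G(\tau)\quad\text{and}\quad I\gtrsim G(t).$$
Integrating the equality in (2) over $\{\kappa>\kappa_2\}$ gives $\mathbb P_nw=\int wrg$. It follows that
$$I\le\int w(r-1)_+g\le\int\big(w\tilde sg+|\Delta|w'\big).\tag{18}$$
We split the last integral into three ranges.

- On $[t,\infty)$ it is at most $S(t)+\sup_{y\ge t}|\Delta(y)|=o(I)$.
- On $[\tau,t]$ it is $o(I)$, because $\tilde s=o(1)$ and $|\Delta|=o(g)$ there.
- On $[0,\tau]$ we have $w(y)\le4w(\tau)e^{\kappa_2(y-\tau)}$, so the term in $\Delta$ is $o(I)$ by (7). For fixed $M$, the integral of $w\tilde sg$ over $[\tau-M,\tau]$ is $o(I)$. Over $[0,\tau-M]$ it is $\lesssim e^{-(\kappa_2-\kappa_1)M}I$, by Lemma 5.3 at $\tau$ with exponent $\kappa_1$.

For large $M$ this contradicts (18). ∎

### 5.5 Proof of Theorem 4.3

For (i), argue as in Section 5.2.2 with the threshold $T$ defined by $r(T)=1/q$. Now $\rho$ has total mass $1/q-1$, so $\liminf S(T)/G(T)\ge(1/q-1)/\sqrt\gamma$. The bound follows from (5).

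For (ii), take the vector of Section 5.3.1, which lies in $\ell_0(n^{\gamma\wedge1/2})$ for small $\zeta$. A fixed $\kappa$ slightly above $1/2$ satisfies $b<1-\kappa$ and $(1-\kappa-b)^2/(1-\kappa)>\delta$. As in Section 5.3.2, (11) and Lemma 5.3 force $r(t)\to\infty$. Every rule in the statement then has a threshold at most $t$, and collapses by (5). ∎

## 6 Discussion

The class of Gaussian scale mixtures contains priors that are optimal for testing, but the likelihood need not select them. Below $n^{1/4}$ signals it reproduces the tail of the data near the threshold, and $\alpha$ acts as an explicit level. Above the critical exponent, observations that are too small to be discoveries can dictate the fitted tail.

Several points remain open. We have not found the exact worst-case rate when $\alpha>1/2$ and $1/4\le\gamma<\alpha$, nor treated the boundary $\gamma=\gamma^*(\alpha)$. The upper bounds say nothing about lists shorter than $\log^2n$. Finally, the results are asymptotic and concern the unpenalized estimator. The collapse at $\alpha=1/2$ rests on a perturbation of $\kappa$ of order $1/\log n$, and may only become visible for very large $n$.

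## Appendix A. Technical lemmas

**Proof of Lemma 5.1.** The inequality $D(0)\le0$ says that $\mathbb P_n(1/r)\le1$. Inequalities of this type are the usual starting point for misspecified convex models (Patilea, 2001). Since $r(y)\le r(0)e^y$ and $\|F_n-G\|_\infty\to0$, we get $r(0)\ge\mathbb P_ne^{-y}\to2^{-1/2}$. So $r\ge1/2$ for large $n$. Using $\int rg=1$ and integrating by parts,
$$\chi^2=\int\frac gr-1\le\int\frac gr-\mathbb P_n\frac1r=\int(F_n-G)\,d(-1/r).\tag{19}$$
Hence $\chi^2\le2\|F_n-G\|_\infty\lesssim n^{\gamma-1}+\sqrt{L/n}$.

On $[y,y+1]$ the slope of $\log r$ is at least $m(y)$, so $\int_y^{y+1}\log^2r\ge m(y)^2/12$. Since $(r-1)^2/r\ge\log^2r$, this gives
$$m(y)^2G(y)\lesssim\int_y^{y+1}(r-1)^2g/r.$$
The first part of (8) follows. The second follows from the monotonicity of $r$. As $m(1)\to0$ and $\int_0^1\log^2r\to0$, we also have $r(0)\to1$.

For (9), bound $F_n-G$ by $S+|\Delta|$ in (19). The range $[t,\infty)$ contributes $O(G(t))$. On $[0,t]$ we have $d(-1/r)\le2m\,dy$. By (6), (8) and Cauchy–Schwarz,
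$$2\int_0^t|\Delta|m\lesssim\chi L/\sqrt n\lesssim\chi\sqrt{G(t)},$$
so this term is at most $\chi^2/2+O(G(t))$. ∎

**Proof of Lemma 5.2.** In $D(\kappa)\le0$, discard the observations above $t$. The function $e^{\kappa y}/r$ and its derivative are bounded in absolute value by $2e^{\kappa y}$. Integration by parts therefore gives
$$\int_0^t\frac{e^{\kappa y}}r(1-\varepsilon+s-r)\,g\le\int_t^\infty e^{\kappa y}g+2E_t(\kappa).$$
Rearrange, using (3) and $1/2\le r\le r(t)$ on $[0,t]$. ∎

**Proof of Lemma 5.3.** Fix $\beta$ with $1-\kappa<\beta<(1-\gamma)\wedge\frac12$, and put $\eta=r'(0)$. The function $r'(y)e^{-\beta y}$ is convex, and $r'(t)\le r(t)\lesssim1$. Therefore
$$r'(y)+(r(y)-1)_+\lesssim(\eta\vee e^{-\beta t})\,e^{\beta y},\qquad0\le y\le t.\tag{20}$$

We claim that $\eta\le e^{-\beta t}$ for large $n$. Otherwise $\eta>e^{-\beta t}\ge n^{-\beta}$ along a subsequence. Then $\varepsilon$, $e^{-t/2}$ and $E_t(1/2)$ are all $o(\eta)$. Write $J_t(v)=\int_0^te^{vy}sg$. Lemma 5.2 with exponent $1/2$ and (20) give $J_t(1/2)\lesssim\eta$. By Hölder's inequality,
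$$J_t(\beta)\le\varepsilon^{1-2\beta}J_t(1/2)^{2\beta}=o(\eta).$$
Now (8), (9) and (20) give
$$\eta^2\lesssim\chi^2\lesssim\eta\int_0^tSe^{\beta y}+G(t)\lesssim\eta\{J_t(\beta)+e^{\beta t}S(t)\}+G(t)=o(\eta^2),$$
a contradiction.

Thus $(r-1)_+\lesssim e^{\beta(y-t)}$ on $[0,t]$. Since $\kappa+\beta>1$, (3) gives $\int_0^te^{\kappa y}(r-1)_+g\lesssim e^{\kappa t}G(t)$. Since $\kappa>\gamma$ and $t\le L$, we also have $\varepsilon=o(e^{\kappa t}G(t))$. Lemma 5.2 and (7) finish the proof. ∎

## Appendix B. Proof of Lemma 5.5

We pass to a limit in the gradient conditions and then count sign changes, a device familiar for exponential mixtures (Jewell, 1982).

*Step 1: the noise.* The contribution of the block to $\mathbb E\int e^{\kappa_1y}|\Delta|$ is at most $2J(\kappa_1)/\kappa_1=o(\varepsilon_a)$. The other coordinates have mean tail $F_1(y)\lesssim e^{-y+a\sqrt{2y}}$. For $\kappa'\in(\kappa_1,\gamma)$, their contribution to $\mathbb E|\Delta|$ is at most
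$$2F_1\wedge\sqrt{F_1/n}\le2F_1^{\kappa'}n^{\kappa'-1}.$$
So $\mathbb E\int e^{\kappa_1y}|\Delta|=o(\varepsilon_a)$. By Markov's inequality we may shrink $\Omega_n$, keeping probability $1-o(1)$, so that $\int e^{\kappa_1y}|\Delta|=o(\varepsilon_a)$ on it.

*Step 2: expansion of the gradient.* Put
$$u=\frac\kappa{1-\kappa},\qquad V_n=\frac{1-1/r}{\varepsilon_a},\qquad k_\kappa(y)=G((1-\kappa)y)-G(y)\ge0.$$
By Lemma 5.1, $r\to1$ locally uniformly. Step 1, (17) and dominated convergence give, uniformly in $\kappa\in[0,\kappa_1]$,
$$\frac{\sqrt{1-\kappa}\,D(\kappa)}{\varepsilon_a}=e^{a^2u/2}-1-\int\sqrt{1-\kappa}\,e^{\kappa y}V_n\,g+o(1).$$
Taking $\kappa=0$ shows that $\int V_ng\ge-o(1)$. Also $\int V_ng=-\chi^2/\varepsilon_a\le0$, so $\int V_ng\to0$. Subtracting this constant and integrating by parts,
$$\frac{\sqrt{1-\kappa}\,D(\kappa)}{\varepsilon_a}=e^{a^2u/2}-1-\int k_\kappa V_n'+o(1).\tag{21}$$
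Differentiating in $\kappa$ costs only a factor $1+y$ in the integrands. So the derivative of the remainder also tends to zero, locally uniformly on $[0,\kappa_1)$.

*Step 3: the limit.* Suppose that support points $\kappa_n$ of $\hat\pi$ converge to $\kappa^*\in[a^2,\kappa_1]$. Let $u^*=\kappa^*/(1-\kappa^*)\ge a^2$. By (21), $\int k_{\kappa_n}V_n'\to e^{a^2u^*/2}-1$. Since $V_n'=r'/(\varepsilon_ar^2)$, this implies $r'(0)=O(\varepsilon_a)$.

Along a subsequence, the measures $\varepsilon_a^{-1}\kappa\sqrt{1-\kappa}\,\hat\pi(d\kappa)$ therefore converge to some $\mu$ on $[0,1]$. Then $V_n'\to H$ locally uniformly, where $H(y)=\int e^{\kappa'y}\mu(d\kappa')$. Define
$$\Psi(u)=e^{a^2u/2}-1-\int k_\kappa H.$$
For $\kappa$ in a compact subset of $[0,\kappa^*)$, both $k_\kappa$ and $\partial_\kappa k_\kappa$ are uniformly $o(k_{\kappa_n})$ as $y\to\infty$. So (21) converges to $\Psi$ on such subsets, together with its derivative. Hence $\Psi\le0$ on $[0,u^*)$, and also at $u^*$ by monotone convergence. Fatou's lemma gives $\Psi(u^*)\ge0$.

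Each support point of $\mu$ in $[0,\kappa^*)$ is a limit of strictly positive support points of $\hat\pi$. These are interior maxima of $D$, so $D=D'=0$ there. In summary,
$$\Psi\le0\text{ on }[0,u^*],\qquad\Psi(u^*)=0,\qquad\Psi=\Psi'=0\text{ at support points of }\mu\text{ below }\kappa^*.\tag{22}$$

*Step 4: sign changes.* Since $\int k_{\kappa^*}H<\infty$, the measure $\mu$ is carried by $[0,1-\kappa^*]$. Let $\tilde\mu$ be the image of $(1-\kappa')^{-3/2}\mu(d\kappa')$ under $\kappa'\mapsto v=\kappa'/(1-\kappa')$. A Gaussian integral gives
$$\int k_\kappa H=\int\frac{(1-uv)^{-1/2}-1}{v}\,\tilde\mu(dv),$$
where the integrand is $u/2$ at $v=0$. Consequently, with absolute convergence on $[0,u^*]$,
$$\Psi(u)=\sum_{j\ge1}(1-c_j)\frac{(a^2u/2)^j}{j!},\qquad c_j=\frac{(2j-1)!!}{a^{2j}}\int v^{j-1}\tilde\mu(dv).$$
As $\Psi\le0$, we have $c_1\ge1$. Unless $c_2=0$, the sequence $(c_j)$ is strictly log-convex.

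If $c_2\ge c_1$, then all coefficients are nonpositive and some are negative, contradicting $\Psi(u^*)=0$. So $c_2<c_1$, which means that $\tilde\mu$ has a support point $u_0<a^2/3<u^*$.

- If $u_0=0$, then (22) gives $c_1=1>c_2$. So $\Psi>0$ just to the right of zero, a contradiction.
- If $u_0>0$, then $\Psi$ has a double zero at $u_0$ and another zero at $u^*$. By log-convexity, the sequence $1-c_j$ changes sign at most twice. Descartes' rule of signs, which extends to power series by Rolle's theorem, allows at most two zeros in $(0,u^*]$, with interior zeros counted with multiplicity. This is again a contradiction. ∎
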